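# Sharp Limits of Unadjusted Inference after Sure Screening in Multimodal Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significance of a modality can be assessed by screening the variables and then, on the same sample, calibrating a deviance statistic as if the screened set had been fixed beforehand. Jin, Wu and Li (2026) state such a calibration for marginal signals of order $n^{-\kappa}$ with $\kappa<1/6$. We determine how far this approach can go for sub-Gaussian covariates and a sub-exponential response. With their deterministic threshold, the calibration can fail for every $\kappa\in(0,1/2)$. For the unpenalized refitted deviance, a randomized screening rule restores it for all $\kappa<1/4$, under a smooth link and local alternatives. For $\kappa>1/4$, every marginal sure screening rule retaining $o(n/\log p)$ variables gives this test a worst-case size tending to one. We also find the smallest asymptotic worst-case error of unadjusted level-$\alpha$ inference over all sure screening rules retaining $o(p)$ variables. It equals $\Phi(2\pi\lambda_n-z_\alpha)$, where $\lambda_n$ is an explicit multiple of $n^{2\kappa-1/2}$.

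## 1 Introduction

Multimodal studies record several groups of variables on each subject, such as different brain scans or omics assays. A basic question is whether one group is informative once the others are available. Since each group may be large, the analysis often begins with Sure Independence Screening (Fan and Lv, 2008; Fan and Song, 2010).

Jin, Wu and Li (2026), henceforth JWL, measure the contribution of a modality by its expected relative entropy (ERE). They retain the variables whose marginal coefficients exceed a threshold of order $n^{-\kappa}$ and refer the resulting deviance to a non-central chi-squared law. Their Theorem 2 asserts this approximation for $\kappa<1/6$, with neither sample splitting nor consistent selection. Its proof treats the screened set as fixed. However, about $n^{2\kappa}$ inactive variables can lie near the threshold, and the identities of those retained then reveal part of the noise in the sample.

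The usual remedies are to split the data (Wasserman and Roeder, 2009) or to condition on the selection (Lee and Taylor, 2014; Tian and Taylor, 2018). Zhao, Witten and Shojaie (2021) justify unadjusted inference when the selected set is asymptotically deterministic. Closest to our upper bound, Zrnic and Jordan (2023) add noise to marginal screening and bound the error inflation by comparison with a data-independent oracle selection. We borrow that comparison. These works do not determine the least inflation compatible with sure screening.

Related lower bounds appear in the study of privacy and replicability. In problems on $d$ means at accuracy $\tau$, making the output nearly independent of the sample takes roughly $d/\tau^2$ observations (Bun et al., 2023; Hopkins et al., 2024). Selection is treated by Steinke and Ullman (2017) and in arXiv:2612.46744. These bounds hold up to constants or logarithmic factors. Sharp bounds for one feature at a time are given in arXiv:2612.31638.

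This article gives two sharp results. First, we find the minimax error curve for the entire screened set, including its constant, with correlated covariates and no loss in $\log p$. Second, we show that the exponent $1/6$ of JWL can be raised to $1/4$ for the refitted deviance, provided that the screening is randomized. No marginal rule of size $o(n/\log p)$ can raise it further.

Section 2 formulates the problem and introduces the rule. Section 3 states the theorems, and Section 4 discusses their scope. The proofs are in the Supplementary Materials.

## 2 The Actual Level after Screening

### 2.1 Model Setup

The sample $\mathcal D$ consists of $n$ independent copies of $(y,x)$, where $x\in\mathbb R^p$ is divided into modalities and
$$p(y\mid x)=\exp\big[\{yx^T\beta^*-b(x^T\beta^*)\}/\phi+c(y,\phi)\big].$$
Let $\mathcal M$ be the support of $\beta^*$. For an index set $S$, let $S_m$ and $S_{-m}$ be its parts inside and outside modality $m$. The ERE $H_m$ is twice the smallest expected Kullback–Leibler divergence from the true model to one whose coefficients are supported on $\mathcal M_{-m}$.

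Let $D_S$ be twice the difference between the log-likelihoods maximized over the supports $S$ and $S_{-m}$. Given a screened set $\tilde{\mathcal M}$, put $\tilde s_m=|\tilde{\mathcal M}_m|$ and $n\hat H_m=D_{\tilde{\mathcal M}}$. This is the estimator that JWL call SIS+refit. Their main version also applies a SCAD penalty outside modality $m$. In both versions, the p-value refers $n\hat H_m$ to $\chi^2_{\tilde s_m}$.

**Proposition 1.** *Fix $c_0>0$, $\kappa\in(0,1/2)$ and $\alpha\in(0,1)$. Screen by thresholding the marginal maximum likelihood estimators at $c_0n^{-\kappa}$. There are Gaussian linear models with $\phi=1$, one active variable of fixed strength, covariance eigenvalues bounded above and away from zero, and $H_m=0$, under which the nominal level-$\alpha$ test rejects with probability tending to one. This holds for the refitted statistic, and for the SCAD version with tuning parameters tending to zero.*

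For $\kappa<1/6$ these models meet the regularity conditions of JWL, so their Theorem 2 does not hold as stated. We therefore ask what the best screening rule can achieve.

A *rule* is any subset $\tilde{\mathcal M}$ computed from $\mathcal D$ and independent randomization. It is a *sure screening rule of size $d_n$* on a class of distributions if
$$\sup_P P(\mathcal M\not\subset\tilde{\mathcal M}\ \text{ or }\ |\tilde{\mathcal M}|>d_n)\to0 .$$
It is *marginal* if it uses the data only through the response vector, the sample variances of the $x_j$, and their sample covariances $\hat\mu_j$ with $y$. In linear models this includes any thresholding or ranking of marginal slopes, correlations or $t$-statistics.

Suppose that an inference procedure is specified for each fixed $S$, and let $R_S$ be the set of samples on which it errs. This set may depend on $P$, as a non-coverage event does. The *actual level* of a rule is
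$$L_\alpha(\tilde{\mathcal M},P)=\sup\big\{P(\mathcal D\in R_{\tilde{\mathcal M}}):\ P(\mathcal D\in R_S)\le\alpha\text{ for every fixed }S\big\}.$$
Thus $L_\alpha\to\alpha$ means that every valid level-$\alpha$ procedure may ignore the screening step.

### 2.2 A Randomized Screening Rule

Let $\tau=c_0n^{-\kappa}$ be the signal level to be retained, and fix $\eta\in(0,1/4)$. Let $\omega$ equal one on $[2\eta,1-2\eta]$, equal zero outside $[\eta,1-\eta]$, and be linear in between. Define
$$\theta(t)=\frac{\pi}{1-3\eta}\int_0^{|t|}s\,\omega(s)\,ds .$$
Then $\theta(t)=0$ for $|t|\le\eta$ and $\theta(t)=\pi/2$ for $|t|\ge1-\eta$. Independently for each $j$, we
$$\text{retain variable } j \text{ with probability } \sin^2\theta(\hat\mu_j/\tau). \tag{1}$$
For small $\eta$ and $|\hat\mu_j|\le\tau$, this probability is close to $\sin^2\{\pi\hat\mu_j^2/(2\tau^2)\}$. Squared sines also underlie the rounding scheme of Kindler et al. (2008). The quadratic phase is suited to screening, where the sum of squared marginal effects is bounded.

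## 3 Theoretical Results

Write $\mu_j=\mathrm{Cov}(x_j,y)$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $J=E\{b''(x^T\beta^*)xx^T\}$. The Euclidean, sub-Gaussian and sub-exponential norms are $\|\cdot\|$, $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Let $F_{k,\Gamma}$ be the distribution function of $\chi^2_{k,\Gamma}$. The level $\alpha\in(0,1)$ and the positive constants $c_0,B,v,K$ are fixed, with $K$ sufficiently large in terms of $B$ and $v$.

**Condition 1.** $p\ge n$, $\log p=O(n^a)$ for some $a\in(0,1)$, and $0<\kappa<(1-a)/2$.

**Condition 2.** $Ex=0$ and $\|y\|_{\psi_1}\le K$. For every unit vector $u$, $\|u^Tx\|_{\psi_2}\le K$ and $\mathrm{Var}(u^Tx)\ge1/K$.

**Condition 3.** $|\mu_j|\ge\tau$ for all $j\in\mathcal M$.

**Condition 4.** The variables with $|\mu_j|<\tau$ satisfy $\sum\mu_j^2\le B$ and $\max\mathrm{Var}\{x_j(y-Ey)\}\le v$.

**Condition 5.** $\phi=1$, $b''(0)\le K$, $b''$ is $K$-Lipschitz on $\mathbb R$, $\lambda_{\min}(J)\ge1/K$, $\|\beta^*\|\le K$, and $\|\beta_m^*\|\le Kn^{\kappa-1/2}$.

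Conditions 1–3 parallel the screening assumptions of JWL, with marginal strength measured by covariance as in Fan and Song (2010). Condition 4 names two quantities that are already bounded under Condition 2. Condition 5 is used only for the deviance, and its last requirement is Condition 11 of JWL.

Condition 1 is assumed throughout. Let $\mathcal P_n$ contain all generalized linear models satisfying Conditions 2–4, with any $b$ and $\phi$. Let $\mathcal P_n^\circ$ contain those that also satisfy Condition 5. Put
$$\lambda_n=\frac{\sqrt{vB}}{\sqrt n\,\tau^2}=\frac{\sqrt{vB}}{c_0^2}\,n^{2\kappa-1/2}.$$

**Theorem 1.** *Rule (1) is a marginal sure screening rule of size $O(n^{2\kappa})$ on $\mathcal P_n$, and*
$$\sup_{P\in\mathcal P_n}L_\alpha(\tilde{\mathcal M},P)\le\Phi\Big(\frac{2\pi\lambda_n}{1-3\eta}-z_\alpha\Big)+o(1).$$

**Theorem 2.** *Every sure screening rule of size $o(p)$ on $\mathcal P_n$, marginal or not, satisfies*
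$$\sup_{P\in\mathcal P_n}L_\alpha(\tilde{\mathcal M},P)\ge\Phi(2\pi\lambda_n-z_\alpha)-o(1).$$
*The supremum may be restricted to Gaussian linear models with one active variable.*

Since $\eta$ is arbitrary, the bounds match. The best limiting worst-case level is
$$\begin{cases}\alpha,&\kappa<1/4,\\ \Phi\big(2\pi\sqrt{vB}/c_0^2-z_\alpha\big),&\kappa=1/4,\\ 1,&\kappa>1/4.\end{cases}$$
For example, when $\lambda_n=1/4$, a nominal level of $0.05$ becomes about $0.47$ even for the best rule. The lower bound covers iterative screening, penalized selection, and screening on a subsample followed by inference on the full sample. Enlarging the screened set from $O(n^{2\kappa})$ to any $o(p)$ gains nothing.

Theorem 2 concerns the least favorable valid procedure, so the deviance test might conceivably escape it. The next theorem shows that it does not under marginal screening. For $S\supset\mathcal M$, define
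$$\Gamma_S=n\min\{(\beta-\beta^*)^TJ(\beta-\beta^*):\mathrm{supp}(\beta)\subset S_{-m}\}.$$
By the Schur complement formula, $\Gamma_{\tilde{\mathcal M}}$ is the non-centrality parameter of JWL. Their lower confidence bound for $H_m$ is $C_l/n$, where $C_l=\inf\{\Gamma\ge0:F_{\tilde s_m,\Gamma}(n\hat H_m)\le1-\alpha\}$. We set $C_l=0$ if $\tilde s_m=0$.

**Theorem 3.** *Let $n\hat H_m$ be the refitted deviance.*

*(a) Let $\kappa<1/4$ and use rule (1). For every sequence $P_n\in\mathcal P_n^\circ$,*
$$\sup_{t>0}\big|P_n(n\hat H_m\le t\mid\tilde{\mathcal M})-F_{\tilde s_m,\Gamma_{\tilde{\mathcal M}}}(t)\big|=o_P(1),$$
*and $P_n(C_l/n\le H_m)\ge1-\alpha-o(1)$.*

*(b) Let $\kappa>1/4$ and $v>1$, and let modality $m$ consist of one variable. For every marginal sure screening rule of size $o(n/\log p)$ on $\mathcal P_n^\circ$, there are Gaussian linear models $P_n\in\mathcal P_n^\circ$ with $H_m=0$ under which the p-value tends to zero in probability.*

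The size restriction in (b) includes the usual order $n^{2\kappa}$, by Condition 1. The failure comes from the discarded variables of the other modalities, whose sample noise is biased by the decision to discard them. A tested variable correlated with them inherits this bias, and adjusting for the retained variables does not remove it.

## 4 Discussion

Sure screening is possible for all $\kappa<(1-a)/2$, but within that range it can be made uniformly ignorable exactly when $\kappa<1/4$. For weaker signals, a general-purpose analysis must adjust for selection or reserve data.

The exact constant $2\pi$ concerns the worst valid procedure, over a class with unrestricted dispersion. For the deviance we have determined the critical exponent, but not the limiting size at $\kappa=1/4$. Theorem 3 does not cover penalized second stages, and part (b) does not cover rules that use correlations between covariates. We also make no claim about two-sided intervals for $H_m$, since $\Gamma_{\tilde{\mathcal M}}/n$ adjusts for retained inactive variables and $H_m$ does not.

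# Supplementary Materials

Capital letters $Y,Z,X_j,\Xi_j\in\mathbb R^n$ denote the sample vectors of $y,z,x_j,\xi_j$. Positive constants $c,C$ may depend on the fixed parameters, including $\eta$. "With high probability" means with probability tending to one.

## S1 Proofs

### S1.1 Proof of Proposition 1

Let $z,\epsilon,\xi_1,\dots,\xi_N$ be independent standard normals. Put $y=z/2+\epsilon$ and $x_j=\varrho_nz+\xi_j$. The tested modality is $(x_1,\dots,x_N)$ and the other modality is $z$, so $H_m=0$. Choose $\varrho_n\to0$ so that the marginal slope $\varrho_n/\{2(1+\varrho_n^2)\}$ of each $x_j$ equals $\tau-n^{-1/2}$.

First fix $N$. The variables $\Xi_j^T\epsilon/\sqrt n$ and $\Xi_j^TZ/\sqrt n$ converge jointly to independent standard normals $G_j,G_j'$. The error of the $j$th marginal slope, multiplied by $\sqrt n$, converges jointly with them to $G_j+G_j'/2$. The selection indicator therefore converges to $I_j=1(G_j+G_j'/2\ge1)$.

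With high probability $z$ is retained, and its least squares coefficient tends to $1/2$ in both fits. The SCAD penalty is uniformly $o(1)$ and is constant outside a shrinking neighborhood of zero. By strong convexity of the squared loss, the penalized and unpenalized fits coincide with high probability. Hence
$$(n\hat H_m,\tilde s_m)\Rightarrow\Big(\sum_jI_jG_j^2,\ \sum_jI_j\Big).$$

With $t=2/\sqrt5$, we have $E\{I_j(G_j^2-1)\}=\frac45t\,\Phi'(t)>0$. As $N\to\infty$, the limiting statistic thus exceeds its degrees of freedom by an amount of order $N$. The critical value exceeds them by only $O(\sqrt N)$, so the limiting rejection probability tends to one. Now let $N=N_n\to\infty$ sufficiently slowly, with $N_n\varrho_n^2\le1$ to keep the eigenvalues bounded. ∎

### S1.2 Proof of Theorem 1

Fix any sequence in $\mathcal P_n$. Put $q=\pi/(1-3\eta)$ and $e_j=(\hat\mu_j-\mu_j)/\tau$.

**Step 1: sure screening.** With $W=x(y-Ey)-\mu$ and bars denoting sample means,
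$$\hat\mu-\mu=\bar W-\bar x(\bar y-Ey).$$
Condition 2 gives $\|\mu\|\le C$ and $E(u^TW)^4\le C$ for unit $u$.

Truncate $y-Ey$ at $C\log n$. With high probability this changes no observation. It changes each mean by $O(1/n)$ and makes each product with $x_j$ sub-Gaussian with norm $O(\log n)$. A union bound gives $\max_j|\hat\mu_j-\mu_j|=O_P(\log n\sqrt{\log p/n})$.

By Condition 1, there is a deterministic $\varepsilon_n\to0$ such that $\max_j|e_j|\le\varepsilon_n$ with high probability. On this event, for large $n$,
$$\{j:|\mu_j|\ge\tau\}\subset\tilde{\mathcal M}\subset\{j:|\mu_j|\ge\eta\tau/2\}.$$
The last set has $O(\tau^{-2})$ elements.

**Step 2: the angles.** Put
$$\theta_j=\theta(\mu_j/\tau),\qquad\delta_j=\theta(\hat\mu_j/\tau)-\theta_j,\qquad w_j=\theta'(\mu_j/\tau)^2,$$
and let $\mathcal J=\{j:\eta\tau/2\le|\mu_j|<\tau\}$. On the event above, $\delta_j=0$ outside $\mathcal J$. Since $\theta'$ is Lipschitz, also $\delta_j^2\le(w_j+C\varepsilon_n)e_j^2$.

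For bounded deterministic weights $u_j\ge0$, the quadratic form $n\sum_{\mathcal J}u_j\bar W_j^2$ has mean at most $v\sum_{\mathcal J}u_j$. With $U=\mathrm{diag}(u_j)$, its variance is at most
$$n^{-1}E(W_{\mathcal J}^TUW_{\mathcal J})^2+2\,\mathrm{tr}\{(U\,\mathrm{Cov}\,W_{\mathcal J})^2\}\le C(|\mathcal J|^2/n+|\mathcal J|)=o(\tau^{-4}).$$
Moreover, $\tau^{-2}\sum_{\mathcal J}\bar x_j^2(\bar y-Ey)^2=O_P(\lambda_n^2/n)$. Therefore
$$\sum_{\mathcal J}u_je_j^2\le\frac{v}{n\tau^2}\sum_{\mathcal J}u_j+o_P(\lambda_n^2).\tag{S1}$$
Since $|\theta'(t)|\le q|t|$, Condition 4 gives $\sum_{\mathcal J}w_j\le q^2B/\tau^2$. Thus
$$\sum_j\delta_j^2\le q^2\lambda_n^2\{1+o_P(1)\}.\tag{S2}$$

**Step 3: comparison with an independent set.** Let $Q_{\mathcal D}$ be the conditional law of $\tilde{\mathcal M}$ given the data. Let $Q_*$ retain the variables independently with probabilities $\sin^2\theta_j$. The Hellinger affinity of these laws is $\prod_j\cos\delta_j$, so
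$$\mathrm{TV}(Q_{\mathcal D},Q_*)^2\le1-\prod_j\cos^2\delta_j\le\sum_j\delta_j^2.\tag{S3}$$
For $k>0$, put $\Psi_k=\sup_{\mathcal A}\{Q_{\mathcal D}(\mathcal A)-kQ_*(\mathcal A)\}$. Taking $\mathcal A=\{S:\mathcal D\in R_S\}$ and using Fubini's theorem,
$$L_\alpha\le k\alpha+E\Psi_k.\tag{S4}$$
For $\kappa<1/4$, the theorem follows from (S2)–(S4) with $k=1$. For $\kappa>1/4$, the claimed bound tends to one.

**Step 4: the case $\kappa=1/4$.** Here $s_0=2q\lambda_n$ is constant. Let $\mathcal J_1$ contain the $j\in\mathcal J$ with $\sqrt{\varepsilon_n}\le\theta_j\le\pi/2-\sqrt{\varepsilon_n}$. The continuous function $\theta'$ vanishes wherever $\theta\in\{0,\pi/2\}$, so $\max_{\mathcal J\setminus\mathcal J_1}w_j\to0$. By (S1) and (S3), setting $\delta_j=0$ outside $\mathcal J_1$ changes $\Psi_k$ by $o_P(1)$.

After this change, the likelihood ratio with respect to $Q_*$ is
$$\mathsf L=\prod_{\mathcal J_1}(\cos\delta_j+\zeta_j\sin\delta_j)^2,$$
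where $\zeta_j=\cot\theta_j$ if $j$ is retained and $\zeta_j=-\tan\theta_j$ otherwise. Under $Q_*$, the $\zeta_j$ are independent with mean zero and variance one.

Consider any deterministic array with $\max|\delta_j|\le C\varepsilon_n$ and $4\sum\delta_j^2\to s^2<\infty$. Then $\max|\delta_j\zeta_j|\le C\sqrt{\varepsilon_n}$. Taylor expansion and Lindeberg's theorem give, under $Q_*$,
$$\log\mathsf L=2\sum\delta_j\zeta_j-\sum\delta_j^2(1+\zeta_j^2)+o_P(1)\Rightarrow N(-s^2/2,s^2).$$
Hence $\Psi_k=1-E_{Q_*}\min(\mathsf L,k)$ converges to its value for $N(s,1)$ against $N(0,1)$. That value is $\sup_t\{\Phi(s-t)-k\Phi(-t)\}$, which is nondecreasing in $s$.

By (S2) and a subsequence argument, $\limsup E\Psi_k$ is at most this value at $s=s_0$. For $k=\exp(s_0z_\alpha-s_0^2/2)$, the supremum is attained at $t=z_\alpha$. Now (S4) gives $L_\alpha\le\Phi(s_0-z_\alpha)+o(1)$. ∎

### S1.3 Proof of Theorem 2

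**Step 1: a family of models.** Fix $\eta\in(0,1/4)$ and $\gamma,\phi>0$ with $\gamma^2\ge v/2$ and $\gamma^2+\phi<v$. Let $N=p-2$. Take independent standard normals $z,\xi_0,\dots,\xi_N$ and an independent $\epsilon\sim N(0,\phi)$. For $t\in[0,1+\eta)^N$, let $P_t$ have covariates $z,x_0,\dots,x_N$, where $x_0=\xi_0$ and
$$y=\gamma z+\epsilon,\qquad x_j=\varrho_jz+\xi_j,\qquad\varrho_j=\tau t_j/\gamma\qquad(1\le j\le N).\tag{S5}$$
Then $\mu_j=\tau t_j$.

Put $A=2B/\tau^2$, so that $A\to\infty$ and $A=o(N)$. Draw the $t_j$ independently, with density $A/\{N(t+\eta)\}$ on $(0,1+\eta)$ and the remaining mass $N_0/N$ at zero. Here $N_0/N\to1$. For bounded $f$, Chebyshev's inequality gives
$$A^{-1}\sum_{j:t_j>0}f(t_j)\to\int_0^{1+\eta}\frac{f(t)}{t+\eta}\,dt\quad\text{in probability}.\tag{S6}$$

In particular, with high prior probability, $\sum_{t_j<1}\mu_j^2<B$ and $\sum_j\varrho_j^2<2B/\gamma^2$. The latter bounds the linear map from $(z,\xi)$ to the covariates, as well as its inverse. Also $\mathrm{Var}(x_jy)\to\gamma^2+\phi<v$ uniformly in $j$. Thus, with high prior probability, $P_t$ satisfies Conditions 2–4 strictly and no $|\mu_j|$ equals $\tau$.

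Fix $n$, such a $t$, and a variable with $|\mu_j|>\tau$. Adding $\delta x_j$ to $y$ makes it active and keeps the model in the class for all small $\delta\ne0$. As $\delta\to0$, the sample law converges in total variation to that under $P_t$. So $P_t(j\notin\tilde{\mathcal M})$ is at most the rule's worst-case failure probability. Consequently, under the prior mixture,
$$N_1:=\#\{j:t_j>1,\ j\notin\tilde{\mathcal M}\}=o_P(A),\qquad|\tilde{\mathcal M}|=o_P(N).\tag{S7}$$

**Step 2: a statistic that every rule must bias.** Put
$$q=\frac{\pi}{(1+3\eta)^2},\qquad\vartheta(t)=\frac q2(t+\eta)^2,\qquad\Lambda(t)=\min\Big(1,\frac{1+\eta-t}{\eta}\Big).$$
On $[0,1+\eta]$, the angle $\vartheta$ stays strictly inside $(0,\pi/2)$. We apply Lemma 1 of Section S2, in the notation defined there, with
$$\iota_j=1(j\in\tilde{\mathcal M}),\qquad h_1=\Lambda\cot\vartheta,\qquad h_0=-\Lambda\tan\vartheta .$$
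For $0<t_j<1$, the identities $\csc^2=1+\cot^2$ and $\sec^2=1+\tan^2$ give
$$k_j=q\{(t_j+\eta)^2+g_j^2\},$$
*whether or not $j$ is retained*. The other cases are as follows.

- If $t_j>1$ and $\iota_j=1$, then $k_j\ge qg_j^2$, since $\Lambda'\le0$ and $\Lambda\ge\Lambda^2$.
- If $t_j>1$ and $\iota_j=0$, then $k_j\ge qg_j^2-C$.
- If $t_j=0$, then $g_j=0$ and $k_j\ge-C\iota_jA/N$.

By (S6), $\sum_{0<t_j<1}(t_j+\eta)^2=A\{1/2+\eta+o_P(1)\}$. Together with (S7), this shows that with high probability
$$\sum_jk_j\ge q(A/2+V)\ge q\sqrt{2AV}.$$
Also $V\ge cA$ with high probability, because $|h_0|$ and $|h_1|$ are bounded away from zero on $[0,1]$. Hence, with high probability,
$$T:=\frac{\sum_jg_jG_j}{\sqrt V}\ge\frac{\Delta}{\sqrt V}+q\sigma\sqrt{2A}.$$
The first term converges to $N(0,1)$ by Lemma 1. The second equals $2q\gamma v^{-1/2}\lambda_n\{1+o_P(1)\}$.

**Step 3: conclusion.** For fixed $t$ and $S$, define $T_S$ in the same way with $\iota_j=1(j\in S)$. Its weights are deterministic, so $T_S$ is exactly standard normal under $P_t$ whenever $t\ne0$. Thus $R_S=\{T_S>z_\alpha\}$ has probability $\alpha$. Averaging over the prior gives
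$$\sup_{P_t\in\mathcal P_n}L_\alpha\ge\Phi(2q\gamma v^{-1/2}\lambda_n-z_\alpha)-o(1).$$
Finally let $\eta\downarrow0$ and $\gamma^2\uparrow v$, after $n\to\infty$. ∎

### S1.4 Proof of Theorem 3(a)

By (S2) and (S3), the joint law of $(\tilde{\mathcal M},\mathcal D)$ is within $o(1)$ in total variation of $Q_*\otimes P_{\mathcal D}$. It is therefore within $o(1)$ of the product of its own marginals. Equivalently,
$$E\,\mathrm{TV}(P_{\mathcal D\mid\tilde{\mathcal M}},P_{\mathcal D})\to0.$$
With high probability, $\tilde{\mathcal M}$ contains $\mathcal M$ and has size $O(n^{2\kappa})$. Lemma 2 now gives the first assertion.

The function $F_{k,\Gamma}(t)$ is decreasing in $\Gamma$. It is also 1-Lipschitz in $\sqrt\Gamma$, by the total variation bound for Gaussian shifts. By the second assertion of Lemma 2, $C_l>nH_m$ therefore implies, for such $\tilde{\mathcal M}$, that $\tilde s_m\ge1$ and
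$$F_{\tilde s_m,\Gamma_{\tilde{\mathcal M}}}(n\hat H_m)>1-\alpha-o(1).$$
This event has probability at most $\alpha+o(1)$. ∎

### S1.5 Proof of Theorem 3(b)

Use (S5) and the same prior, now with $\phi=1$ and $\gamma^2=(v-1)/2$. Put $\tilde c_j=(t_j+\eta)\Lambda(t_j)1(t_j>0)$ and $c_j=\tilde c_j/\|\tilde c\|$, taking any unit vector if $\tilde c=0$. By (S6), $\|\tilde c\|^2/A$ has a positive limit in probability. Let the tested variable be
$$x_0=z+\sum_{j=1}^Nc_j\xi_j+\xi_0 .$$
Then $H_m=0$ and $\mu_0=\gamma>\tau$ for large $n$. The argument in Step 1 of Section S1.3 applies within $\mathcal P_n^\circ$. It gives (S7) and shows that $z$ and $x_0$ are retained with high probability. Write $\mathbb P$ for the joint law of $t$ and the data.

Let $S=\tilde{\mathcal M}\cap\{1,\dots,N\}$, and let $r$ be the residual of $Y$ on $Z$ and $(X_j)_{j\in S}$. Put $u=\sum_{j\notin S}c_j\Xi_j$, summing over $1\le j\le N$. The vector $r$ is orthogonal to $Z$ and to $\Xi_j$ for $j\in S$. Hence, with high probability,
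$$n\hat H_m\ge\frac{(X_0^Tr)^2}{\|X_0\|^2}=\frac{(u^Tr+\Xi_0^Tr)^2}{\|X_0\|^2}.\tag{S8}$$
A chi-squared union bound over all sets of size at most $d_n$ gives $\|r\|^2=\|\epsilon\|^2-O_P(d_n\log p)=n\{1+o_P(1)\}$.

Let $e$ be the unit vector along $Y-\bar y\mathbf 1$, and let $\Pi$ project onto the orthogonal complement of $\mathrm{span}(\mathbf 1,Y)$. A marginal rule sees $X_j$ only through $O_j=(e^TX_j,\|\Pi X_j\|^2)$.

**Step 1: the summary of $x_0$ carries bounded information.** Let $\mathcal F$ be generated by $t,Z,Y,\Xi_1,\dots,\Xi_N$ and the rule's randomization. Put $\Xi_c=\sum_{j=1}^Nc_j\Xi_j$, which is $N(0,I_n)$ and independent of $(Z,Y)$. Given $\mathcal F$, the law of $O_0$ is
$$N(e^TZ+e^T\Xi_c,1)\otimes\chi^2_{n-2,\|\Pi(Z+\Xi_c)\|^2}.$$
Define $\mathbb Q$ by drawing $O_0$ instead from $N(e^TZ,1)\otimes\chi^2_{n-2,\|\Pi Z\|^2+n}$. By data processing from Gaussian shifts, the conditional Kullback–Leibler divergence is at most
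$$\mathcal K=\tfrac12(e^T\Xi_c)^2+\tfrac12\big\{\|\Pi(Z+\Xi_c)\|-(\|\Pi Z\|^2+n)^{1/2}\big\}^2=O_P(1).$$
For any event $\mathcal E$ determined by $(\mathcal F,O_0)$,
$$\mathbb P(\mathcal E\mid\mathcal F)\le\frac{\mathcal K+\log2}{\log\{1/\mathbb Q(\mathcal E\mid\mathcal F)\}}.$$
So functions of $(\mathcal F,O_0)$ that are bounded in probability under $\mathbb Q$ are also bounded in probability under $\mathbb P$.

**Step 2: the discarded noise is biased.** Under $\mathbb Q$, the variable $O_0$ is a randomized function of $(Z,Y)$, so Lemma 1 applies. Take $\iota_j=1(j\in S)$, $h_1=0$ and $h_0=-\Lambda$. By Step 1, the resulting bound also holds under $\mathbb P$:
$$-\|\tilde c\|\frac{u^TZ}{\|Z\|}=\sigma\sum_jk_j+O_P(\sqrt A).$$
By (S7),
$$\sum_jk_j=\frac A{N_0}\#\{j\notin S:t_j=0\}-O(N_1)=A\{1+o_P(1)\}.$$
Since $\sigma\sqrt A$ has order $n^{2\kappa-1/2}$ and $\kappa>1/4$,
$$|u^TZ|/\|Z\|\to\infty\quad\text{in probability}.\tag{S9}$$

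**Step 3: the bias lies along $e$.** We claim that
$$u^Tw=(u^Te)(e^Tw)+O_P(\|w\|)\qquad\text{for }w=Z\text{ and }w=r.\tag{S10}$$
By Step 1, it suffices to work under $\mathbb Q$. Condition on $t,Z,Y$, all the $O_j$, the randomization, and $(X_j)_{j\in S}$. Then $S$ and $w$ are fixed. The $\Xi_j$ with $j\notin S$ are independent, each having its conditional law given $\mathcal H_j=(t_j,Z,Y,O_j)$.

Let $f=\Pi Z/\|\Pi Z\|$. Decompose $(I-ee^T)\Xi_j$ into its components along $\mathbf 1$, along $f$, and in the remaining $n-3$ dimensions. The first is standard normal and independent of $O_j$ and the other two. The last is conditionally rotation invariant. Hence the conditional mean is $\zeta_jf$, where $\zeta_j=E(f^T\Xi_j\mid\mathcal H_j)$. The conditional second moment matrix has operator norm at most
$$v_j=1+E\big\{(f^T\Xi_j)^2+\|\Xi_j\|^2/(n-3)\mid\mathcal H_j\big\}.$$
Since $E(v_j\mid t)\le C$, the conditional variance of $u^T(I-ee^T)w$ is at most $\|w\|^2\sum_jc_j^2v_j=O_P(\|w\|^2)$. Its conditional mean has absolute value at most $\|w\|(\sum_j\zeta_j^2)^{1/2}$.

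To bound this sum, put $\nu=\varrho_j\|\Pi Z\|$. Given $(t,Z,Y)$, we have $\Pi X_j\sim N(\nu f,\Pi)$, independently of $e^TX_j$. The score of $\Pi X_j$ for $\nu$ is $f^T\Xi_j$. Thus $\zeta_j$ is the score of $\|\Pi X_j\|^2$.

Let $p_k$ be the density of $\chi^2_{k,\nu^2}$. Its Poisson mixture representation gives $\partial_\nu p_k=\nu(p_{k+2}-p_k)$. For central chi-squared laws with $l+2$ and $l$ degrees of freedom, the density ratio is $x/l$, so their chi-squared divergence is $2/l$. Joint convexity of this divergence yields
$$E(\zeta_j^2\mid t,Z,Y)=\nu^2\int\frac{(p_n-p_{n-2})^2}{p_{n-2}}\le\frac{2\varrho_j^2\|Z\|^2}{n-2}.$$
As $\sum_j\varrho_j^2=O_P(1)$, we obtain $\sum_j\zeta_j^2=O_P(1)$. This proves (S10).

**Step 4: conclusion.** Equations (S9) and (S10) with $w=Z$ give $|u^Te|\to\infty$ in probability. Since $Y^Tr=\|r\|^2$ and $\bar y\mathbf 1^Tr=O_P(\sqrt n)$, we have $e^Tr\ge c\sqrt n$ with high probability. Then (S10) with $w=r$ gives $|u^Tr|/\sqrt n\to\infty$.

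It remains to bound $\Xi_0^Tr$ under $\mathbb P$. The projection of $\Xi_0$ on $\mathrm{span}(\mathbf 1,Y,Z+\Xi_c)$ has norm $O_P(1)$. Given $\mathcal F$, the summary $O_0$ depends on the orthogonal part of $\Xi_0$ only through its norm. The direction of that part is therefore uniform and conditionally independent of $r$. Hence $\Xi_0^Tr=O_P(\sqrt n)$.

Since $\|X_0\|^2=O_P(n)$, (S8) shows that $n\hat H_m\to\infty$ in probability under the mixture, while $\tilde s_m=1$ with high probability. By averaging, the same holds along some deterministic sequence $P_t\in\mathcal P_n^\circ$. ∎

## S2 Supporting Lemmas and Their Proofs

Lemma 1 is a distributional form of the fingerprinting argument. Integrating the score by parts against a prior is an idea from that literature; see Steinke and Ullman (2017) and Cai, Wang and Zhang (2023).

**Lemma 1.** *Consider (S5) with the prior of Section S1.3. Let $\iota_1,\dots,\iota_N\in\{0,1\}$ be functions of $(Z,Y,X_1,\dots,X_N)$ and independent randomization. Let $h_0,h_1$ be fixed Lipschitz functions on $[0,1+\eta]$ that vanish at $1+\eta$. Define $G_j=Z^T\Xi_j/\|Z\|$, $\sigma=\gamma/(\tau\|Z\|)$, and*
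$$g_j=(t_j+\eta)h_{\iota_j}(t_j)1(t_j>0),$$
$$k_j=-(t_j+\eta)h_{\iota_j}'(t_j)1(t_j>0)-\frac A{N_0}h_{\iota_j}(0)1(t_j=0).$$
*Put $V=\sum_jg_j^2$ and $\Delta=\sum_j(g_jG_j-\sigma k_j)$. Then $\Delta=O_P(\sqrt A)$. If $V\ge cA$ with high probability, then $\Delta/\sqrt V\Rightarrow N(0,1)$.*

*Proof.* Condition throughout on $(Z,Y)$ with $\|Z\|^2\ge n/2$, so that $\sigma\to0$. Let $\mathcal G$ be generated by $X_1,\dots,X_N$ and the randomization. Given $\mathcal G$, the labels are fixed and the $t_j$ are independent.

With $X_j$ fixed, $G_j$ is the function $G_j(t)=Z^TX_j/\|Z\|-t/\sigma$ evaluated at $t_j$. The likelihood is proportional to $\ell(t)=\exp\{-G_j(t)^2/2\}$, and $\sigma\ell'=G_j\ell$. The posterior is proportional to the measure with density $A\ell(t)/(t+\eta)$ and an atom $N_0\ell(0)$ at zero.

Let $F$ be Lipschitz, possibly depending on $\mathcal G$, with $F(1+\eta)=0$. Then $\int_0^{1+\eta}(FG_j+\sigma F')\ell=-\sigma F(0)\ell(0)$. Consequently,
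$$\mathcal T_jF:=(t_j+\eta)\{F(t_j)G_j+\sigma F'(t_j)\}1(t_j>0)+\frac{\sigma A}{N_0}F(0)1(t_j=0)$$
has conditional mean zero.

In particular, the variables $\Delta_j=g_jG_j-\sigma k_j=\mathcal T_jh_{\iota_j}$ are conditionally independent and centered. Whatever the labels,
$$|\Delta_j|\le C(1+|G_j|)1(t_j>0)+C\sigma A/N .$$
Before conditioning on $\mathcal G$, $G_j$ is standard normal and independent of $t_j$. Thus $\sum_jE|\Delta_j|^l\le CA$ for $l=2,3,4$. The case $l=2$ gives $\Delta=O_P(\sqrt A)$. The case $l=4$ and conditional Chebyshev give
$$s^2:=\sum_jE(\Delta_j^2\mid\mathcal G)=\sum_j\Delta_j^2+O_P(\sqrt A)=\sum_jg_j^2G_j^2+o_P(A).$$

Next take $F_j(t)=(t+\eta)h_{\iota_j}(t)^2G_j(t)$. Since $G_j'=-1/\sigma$,
$$|\mathcal T_jF_j-g_j^2(G_j^2-1)|\le C\sigma|G_j|\{1(t_j>0)+A/N\}.$$
The right-hand sides sum to $O_P(\sigma A)$. The variance argument used for $\Delta$ gives $\sum_j\mathcal T_jF_j=O_P(\sqrt A)$. Hence $s^2=V+o_P(A)$.

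If $V\ge cA$ with high probability, the conditional Berry–Esseen bound for $\Delta/s$ is $Cs^{-3}\sum_jE(|\Delta_j|^3\mid\mathcal G)=O_P(A^{-1/2})$. Slutsky's lemma completes the proof. ∎

Lemma 2 concerns a fixed set and follows the usual local quadratic argument, as in Spokoiny (2012). It uses Theorem 1 of Bonis (2020): if $W_i\in\mathbb R^k$ are i.i.d. with mean zero, identity covariance and finite fourth moments, then the Wasserstein-2 distance between $n^{-1/2}\sum_iW_i$ and $N(0,I_k)$ is at most
$$14\,n^{-1/2}k^{1/4}\big\|E(W_1W_1^T\|W_1\|^2)\big\|_F^{1/2}.$$

**Lemma 2.** *Let $\kappa<1/4$ and fix $C_1>0$. Uniformly over $P\in\mathcal P_n^\circ$ and deterministic $S\supset\mathcal M$ with $|S|\le d=C_1n^{2\kappa}$,*
$$\sup_{t>0}|P(D_S\le t)-F_{|S_m|,\Gamma_S}(t)|\to0,\qquad\sqrt{nH_m}\ge\sqrt{\Gamma_S}-o(1).$$

*Proof.* If $S_m$ is empty, then $D_S=\Gamma_S=0$, so assume otherwise. Let $J_S$ be the $S\times S$ block of $J$. Let $\ell(h)$ be the log-likelihood at $\beta_S=\beta_S^*+(nJ_S)^{-1/2}h$, and put $\rho=\sqrt d\log n$. We first show that, with high probability,
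$$\sup_{\|h\|\le\rho}\|\nabla^2\ell(h)+I\|_{\rm op}\le\delta:=C\sqrt{d/n}\,\log^{5/2}n.\tag{S11}$$

Write $x_{(i)}$ for the $i$th observation restricted to $S$. With high probability, all the weights $b''(x_{(i)}^T\beta_S^*)$ are at most $C\sqrt{\log n}$. Truncation at this level, Bernstein's inequality and a net of the unit sphere bound the error at $h=0$ by $C\sqrt{d\log n/n}$.

A union bound over a net and over subsets $I$ of observations shows that, with high probability, $\sum_{i\in I}(x_{(i)}^Tu)^2\le C(d+|I|\log n)$ for all $I$ and all unit $u$. The $k$th largest of the squares $(x_{(i)}^Tu)^2$ is thus at most $C(d/k+\log n)$. Hence
$$\sup_{\|u\|=1}n^{-1}\sum_i|x_{(i)}^Tu|^3\le C(d^{3/2}/n+\log^{3/2}n).$$
The Lipschitz property of $b''$ and Hölder's inequality now give (S11). Note that $\delta\rho\to0$ because $\kappa<1/4$.

Let $U=\nabla\ell(0)$, so that $\|U\|=O_P(\sqrt d)$. Let $\mathcal L$ be the affine set of $h$ for which $\beta_m=0$. Then $\mathrm{dist}(0,\mathcal L)^2=\Gamma_S=O(d)$ by Condition 5. Concavity and (S11) place both the unrestricted maximizer $\hat h$ and the maximizer on $\mathcal L$ inside the ball $\|h\|\le\rho$ with high probability. They also give $\|\hat h-U\|\le\delta\rho$.

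On this ball, $2\{\ell(\hat h)-\ell(h)\}$ lies between $(1-\delta)\|h-\hat h\|^2$ and $(1+\delta)\|h-\hat h\|^2$. Therefore
$$\big|\sqrt{D_S}-\mathrm{dist}(U,\mathcal L)\big|\le C\delta\rho\to0.\tag{S12}$$

The vector $U$ is a normalized sum of copies of $W=J_S^{-1/2}x_S\{y-b'(x^T\beta^*)\}$. This vector has mean zero and identity covariance, and $E(u^TW)^4\le C$ for unit $u$. Thus $E(WW^T\|W\|^2)$ has operator norm $O(d)$ and Frobenius norm $O(d^{3/2})$. By Bonis's theorem, $U$ can be coupled with $G\sim N(0,I)$ so that $E\|U-G\|^2\le Cd^2/n\to0$.

Now $\mathrm{dist}(G,\mathcal L)^2\sim\chi^2_{|S_m|,\Gamma_S}$. Its square root is a Poisson mixture of central chi variables, whose densities are bounded by an absolute constant. Together with (S12), this proves the first assertion.

Finally, apply the argument for (S12) to the expected log-likelihood with $S=\mathcal M$. Its gradient at zero vanishes, its Hessian satisfies (S11), and its deviance is $nH_m$. Hence $\sqrt{nH_m}=\sqrt{\Gamma_{\mathcal M}}+o(1)$. Since $\Gamma_{\mathcal M}\ge\Gamma_S$ by definition, the second assertion follows. ∎
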